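# Learning While Controlling Weakly Coupled Restless Bandits: A Sharp $\sqrt N\log T$ Law for the Bayes Regret near Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ multi-action bandit processes, divided into finitely many groups of identical processes and coupled through hard constraints on their actions. Their transition laws must be learned along one trajectory, and the benchmark is the exact long-run optimum of the $N$-process system with known parameters. We assume positive transition probabilities and a smooth prior on a small neighbourhood of a *regular* model: one whose fluid solution is non-degenerate and whose linearized fluid dynamics have no eigenvalue of modulus one.

We prove that every online algorithm has Bayes regret at least $(\bar\kappa-o(1))\sqrt N\log(T/t_1)$ between slots $t_1$ and $T$, whenever $N\to\infty$, $t_1\ge(\log N)^2$ and $T/t_1\to\infty$. The horizon may grow arbitrarily fast. The constant $\bar\kappa$ is positive for locally unstable dynamics and zero for stable ones. With a single unstable eigenvalue $\lambda$, it is the prior mean of $\gamma(\lambda+1)/(2(\lambda-1))$, where $\gamma\sqrt N$ is the asymptotic distance of the offline optimum from its fluid bound.

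Certainty equivalence attains the lower bound, including its constant. It does so for every $T$ if it is told the neighbourhood, the mean rewards and the transition laws that the fluid solution does not use. If it is told none of these, it does so for $T\le\sqrt N/\log N$.

## I. Introduction

### A. Overview and Motivation

A restless multi-armed bandit (RMAB) [Whi88] is a collection of Markov decision processes (MDPs) that evolve independently once their actions are chosen, but whose actions compete for shared resources. When the number $N$ of processes is large, the system is usually studied through a fluid linear program (LP), which imposes the constraints only on average. Under suitable conditions, policies derived from this LP are asymptotically optimal [WW90], sometimes at an exponential rate [GGY23, HXCW24].

In applications the transition probabilities are rarely known. Fu, Moran and Niño-Mora [FMN24] observed that a population of identical processes produces $N$ samples in every slot. Learning can therefore progress in the *magnitude dimension* $N$ as well as in the *time dimension*. They proposed online algorithms for *weakly coupled gangs* (WCGs), a multi-action, multi-constraint form of the RMAB, and described the deviation from the offline optimum as exponentially small in $N$. Their work raises a basic question. As a function of both dimensions, how much must an online controller lose against the best controller that knows the parameters?

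The LP value cannot stand in for this benchmark. When the fluid dynamics are unstable near their fixed point, even the offline optimum falls short of the LP by order $\sqrt N$ in every slot [HXCW24]. We shall see that learning costs about $\sqrt N/t$ in slot $t$. For large $t$, this is smaller than the error of any fixed-order expansion in $N$. The comparison must be made with the exact offline optimum, for which no formula is available.

We carry out this comparison. The order of the answer has a simple explanation. An unstable population must be pushed back towards its fixed point continually, at a cost of order $\sqrt N$ per slot. After $t$ slots, the fixed point is known to within $\sqrt{N/t}$ processes, while the population fluctuates by $\sqrt N$. Aiming at the wrong point raises the cost by a fraction comparable to the squared ratio, $1/t$.

### B. Results

We assume positive transition probabilities, constraints that involve only gangs and actions, and a smooth prior near a regular model. Almost every classical RMAB with identical processes is regular, and an open set of them is locally unstable (Proposition 2). There are three contributions:

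1. a lower bound for all online algorithms, with no upper limit on the horizon;
2. an algorithm that attains this bound in two settings;
3. a formula for the constant.

#### 1) A lower bound in both dimensions

Let $N\to\infty$, $t_1\ge(\log N)^2$ and $T/t_1\to\infty$. Theorem 1 shows that the Bayes regret between slots $t_1$ and $T$ is at least
$$(\bar\kappa-o(1))\sqrt N\log(T/t_1),$$
whatever exploration took place before $t_1$. For locally unstable models $\bar\kappa>0$, so an exponentially small deviation from the offline optimum is impossible.

#### 2) Optimal online algorithms

Theorem 2 shows that acting optimally for the current empirical model attains the lower bound. With no knowledge of the parameters, we prove this for $T\le\sqrt N/\log N$. We prove it for all $T$ when the controller knows the neighbourhood and only the transition laws used by the fluid solution are unknown. In the latter setting, the least Bayes regret over the whole horizon is
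$$(\bar\kappa+o(1))\sqrt N\log T+O(N),$$
uniformly in $T$ (Corollary 1).

In logarithmic average over time, the loss per process in slot $t$ is thus $\bar\kappa/(t\sqrt N)$. The two dimensions are not interchangeable: for a given number $Nt$ of observations, this loss increases with $N$.

#### 3) The constant

The constant is determined by a Gaussian control problem on the unstable subspace (Proposition 1). If this subspace is one-dimensional with eigenvalue $\lambda$, the constant is $(\lambda+1)/(2(\lambda-1))$ times the normalized LP gap of the offline optimum, averaged over the prior.

Section II defines the problem. Section III describes the offline limit and states the lower bound, Section IV gives the algorithms, and Section V concludes. The proofs are in the appendices.

### C. Relations to the Literature

For known parameters, Hong, Xie, Chen and Wang [HXCW24] identified local stability as the key to exponential optimality in average-reward RMABs. They also proved an $\Omega(1/\sqrt N)$ per-process gap to the LP for regular unstable models. An $O(1/N)$ gap for a class of weakly coupled MDPs is obtained in [HZX+26]. Yan, Wang and Ying [YWY24] introduced Gaussian control problems as second-order approximations of degenerate finite-horizon RMABs. Our Proposition 1 builds on the ideas of [HXCW24] and [YWY24].

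For unknown parameters, the closest works are [FMN24] and [WZWX26]. The formal performance bounds of [FMN24] contain an additive $\epsilon$, and its long-run algorithm learns an index policy, so those results do not conflict with Theorem 1. Wu, Zurek, Wang and Xie [WZWX26] bound sample complexity under a generative model. Their exponentially small term for RMABs requires local stability. Regret bounds of order $\sqrt T$, at least linear in $N$ and measured against index policies or relaxations, appear in [WXTT23, AM23]. We know of no earlier result that gives the sharp joint dependence on $N$ and $T$ against the exact optimum for locally unstable models.

Certainty equivalence goes back at least to [Man74]. Logarithmic regret is known for a fixed MDP [BK97] and for certain linear systems with quadratic costs [Lai86, CCK20].

We borrow the following techniques:

- the one-process coupling of [HXCW23];
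- Lyapunov functions that separate stable and unstable modes [HXCW24];
- the weighted contraction of [HM11];
- the integration by parts behind the van Trees inequality [GL95];
- the use of the Bellman equation of an estimated or sampled model [ORV13].

The step that removes the upper limit on $T$ is the following. The exact optimal gain is only piecewise smooth in the parameters, but it satisfies a one-sided curvature bound. This allows its kinks to be averaged under the prior without being located.

## II. The Problem

We write $[I]=\{1,\dots,I\}$, $|\cdot|$ for the Euclidean norm, and $x\cdot y$ for the inner product. The relation $\preceq$ is the order on quadratic forms.

### A. System Model

There are $I$ gangs. Gang $i$ contains $N_i=\nu_iN$ identical processes, where the $\nu_i>0$ are fixed and sum to one. It has finite state and action sets $\mathcal S_i$ and $\mathcal A_i$. Let $\mathcal S$ be the disjoint union of the $\mathcal S_i$, and let $\mathcal J$ be the set of all state-action (SA) pairs.

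A process in SA pair $j$ moves to a state of its own gang with law $p_j$. It earns a reward in $[0,1]$ with mean $r_j$, whose law depends only on $j$ and $r_j$. Given the SA pairs, all transitions and rewards are independent. The *model* is $\omega=(P,r)$, where $P$ has columns $p_j$.

Let $X_t\in\mathbb Z_+^{\mathcal S}$ and $Y_t\in\mathbb Z_+^{\mathcal J}$ count the processes in each state and each SA pair in slot $t$. The initial state is deterministic. An action $Y$ is feasible at $X$ if
$$BY=X,\qquad FY=0, \tag{1}$$
where $B$ sums over actions and the rows of the known matrix $F$ are the coupling constraints. We impose two conditions throughout.

**Positivity Condition:** *Each $p_j$ is positive on all states of the gang of $j$.*

**Action Constraint Condition:** *$F$ is an integer matrix whose column for $(s,a)$ depends only on $a$ and the gang of $s$. Some real vector $y$ with positive entries and mass $\nu_i$ on gang $i$ satisfies $Fy=0$.*

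Whether (1) can be satisfied then does not depend on $X$. We let $N\to\infty$ through values for which it can and the $N_i$ are integers. The classical RMAB, which activates a rational fraction $\alpha\in(0,1)$ of the processes, satisfies the Action Constraint Condition.

An *online algorithm* chooses feasible actions, possibly at random, from the individual transitions and rewards observed so far.

### B. Regret

Write $K_\omega f(Y)=\mathbb E_\omega[f(X_{t+1})\mid Y_t=Y]$. All transition probabilities between count vectors are positive. The optimality equation
$$\rho_\omega+b_\omega(X)=\max_{Y\text{ feasible at }X}\{r\cdot Y+K_\omega b_\omega(Y)\} \tag{2}$$
therefore determines the optimal long-run reward $\rho_\omega$, and it determines the bias $b_\omega$ up to a constant. Both depend on $N$. The loss caused by an action is
$$\Delta_\omega(Y)=\rho_\omega+b_\omega(BY)-r\cdot Y-K_\omega b_\omega(Y)\ge0,$$
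and $Y$ is *optimal* if this is zero.

Let $\mathbb E$ include an average over a prior on $\omega$. The Bayes regret of a time window is
$$\mathcal R(t_1,T)=\sum_{t=t_1}^{T-1}\mathbb E\,\Delta_\omega(Y_t).$$
We write $\mathcal R_\omega$ for the same sum at a fixed model. The bias has oscillation $O(N)$ by Lemma 1. Hence the usual regret satisfies
$$\operatorname{Reg}(T):=\mathbb E\Big[T\rho_\omega-\sum_{t<T}r\cdot Y_t\Big]=\mathcal R(0,T)+O(N), \tag{3}$$
uniformly over horizons and algorithms.

## III. Regret in the Time and Magnitude Dimensions

### A. The Offline Problem

The fluid LP maximizes $r\cdot y$ over $y\ge0$ with $By=Py$, $Fy=0$, and mass $\nu_i$ on gang $i$. Let $\bar\rho_\omega$ be its value. An optimal dual solution gives a potential $v\in\mathbb R^{\mathcal S}$ and reduced costs $c\ge0$ such that
$$r\cdot Y+v\cdot(PY-BY)=N\bar\rho_\omega-c\cdot Y$$
for every feasible action. Put $g_\omega=N\bar\rho_\omega-\rho_\omega$ and $h_\omega(X)=v\cdot X-b_\omega(X)$. Then
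$$\Delta_\omega(Y)=c\cdot Y+K_\omega h_\omega(Y)-h_\omega(BY)-g_\omega. \tag{4}$$

Let $E\subset\mathbb R^{\mathcal S}$ be the space of vectors that sum to zero on each gang.

**Regularity Condition:** *There is a set $\mathfrak B\subset\mathcal J$ of basic pairs with the following properties.*

- *(R1) For each $x\in\mathbb R^{\mathcal S}$, the system $By=x$, $Fy=0$ has exactly one solution $y=\Gamma x$ supported on $\mathfrak B$.*
- *(R2) The restriction $\Phi$ of $P\Gamma$ to $E$ has no eigenvalue of modulus one.*
- *(R3) The LP has an optimal solution $y^*$ that is positive exactly on $\mathfrak B$, with reduced costs that are positive exactly off $\mathfrak B$.*

By (R1) and (R2), $\mathfrak B$ is a nonsingular basis of the LP. Regularity therefore persists, with the same $\mathfrak B$, under small changes of $\omega$. The quantities $y^*$, $x^*=By^*$, $c$ and a normalized $v$ depend smoothly on $\omega$.

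Split $E=E_s\oplus E_u$ according to whether the eigenvalues of $\Phi$ lie inside or outside the unit circle. The model is *locally unstable* if $E_u\ne\{0\}$.

Let $U$ be the vector of non-basic components of $Y$. By (R1), $Y=\Gamma X+\Gamma'U$ for a fixed matrix $\Gamma'$. With $G=P\Gamma'$,
$$X_{t+1}-Nx^*=\Phi(X_t-Nx^*)+GU_t+(X_{t+1}-PY_t). \tag{5}$$
Define
$$\Sigma_j=\operatorname{diag}(p_j)-p_jp_j^{\top},\qquad \Sigma=\sum_{j\in\mathfrak B}y_j^*\Sigma_j .$$
The matrix $\Sigma$ is positive definite on $E$. On the scale $\sqrt N$, equations (4) and (5) lead to
$$\gamma+V(\xi)=\min_{u\ge0}\{c\cdot u+W(\Phi\xi+Gu)\},\qquad W(m)=\mathbb E V(m+w), \tag{6}$$
where $\xi\in E$ and $w\sim\mathcal N(0,\Sigma)$.

**Proposition 1.** *Let $\omega$ be regular.*

*(i) Equation (6) has a solution with $V$ Lipschitz and growing at least linearly on $E_u$. Among such solutions, $\gamma$ is unique and $V$ is unique up to a constant. The function $V$ is convex, continuously differentiable and constant along $E_s$. Moreover, $g_\omega/\sqrt N\to\gamma$.*

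*(ii) For every minimizer in (6), the $E_u$-component of $\Phi\xi+Gu$ is the same function $m(z)$ of the $E_u$-component $z$ of $\xi$. The resulting Markov chain on $E_u$ has a unique invariant law $\mu$.*

*(iii) Define*
$$H=\int\nabla^2W(m(z))\,\mu(dz),\qquad \kappa(\omega)=\tfrac12\operatorname{tr}\big[H(\Phi+\mathrm{Id})(\Phi-\mathrm{Id})^{-1}\Sigma\big]. \tag{7}$$
*Then $\kappa(\omega)>0$ if $\omega$ is locally unstable, and $\kappa(\omega)=0$ otherwise. If $E_u$ is one-dimensional with eigenvalue $\lambda$, then*
$$\kappa(\omega)=\frac{\lambda+1}{2(\lambda-1)}\,\gamma. \tag{8}$$

Proposition 1 is proved in Appendix B.

**Proposition 2.** *For the classical RMAB with identical processes and fixed rational $\alpha\in(0,1)$, Lebesgue-almost every model is regular. With three states and $\alpha=1/2$, there is a nonempty open set of regular, locally unstable models.*

Appendix C contains the proof and an explicit example with $\lambda=-3/2$ and $\kappa=\gamma/10$.

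### B. A Lower Bound for All Online Algorithms

Fix a regular model $\omega^\circ$. Write $\omega=(\theta,\zeta)$, where $\theta=(p_j)_{j\in\mathfrak B}$, and $\zeta$ collects the other transition laws and all mean rewards. Note that $x^*$ and $y^*$ depend only on $\theta$.

Let $\Theta$ be the closed ball of radius $\epsilon_*$ about $\theta^\circ$ in the affine space of such parameters. In all results below, $\epsilon_*>0$ is any sufficiently small constant. How small depends on $\omega^\circ$, but not on $N$ or $T$.

**Prior Condition:** *The parameter $\theta$ has a continuously differentiable density $\varphi$ supported in the interior of $\Theta$. The parameter $\zeta$ is independent of $\theta$ and has any law with $|\zeta-\zeta^\circ|\le\epsilon_*$. Neither law depends on $N$ or $T$.*

Put $\bar\kappa=\mathbb E\,\kappa(\omega)$. The dimension of $E_u$ is locally constant, so $\bar\kappa>0$ exactly when $\omega^\circ$ is locally unstable. We consider arbitrary sequences with
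$$N\to\infty,\qquad t_1\ge(\log N)^2,\qquad T/t_1\to\infty. \tag{9}$$

**Theorem 1.** *Assume the conditions of Section II, and the Prior Condition near a regular model. Along (9), every sequence of online algorithms satisfies*
$$\mathcal R(t_1,T)\ge(\bar\kappa-o(1))\sqrt N\log(T/t_1).$$
*This holds even if the algorithms know the prior, $\zeta$, $t_1$ and $T$.*

Theorem 1 is proved in Appendix E. It also bounds from below the worst-case regret over the support of the prior.

### C. A Regret Identity

Both Theorem 1 and the matching upper bound come from one identity. Fix $y_0>0$ such that $y_j^*\ge2y_0$ for all basic $j$ throughout a fixed neighbourhood of $\omega^\circ$.

Let $n_j(t)$ be the number of samples of $p_j$ collected before slot $t$. Let $\eta_t$ be the vector of empirical transition frequencies of the basic pairs, projected onto $\Theta$. A pair without samples is given an arbitrary estimate. For the purpose of analysis, we also allow the samples to be *topped up*: independent auxiliary draws are added in each slot until every basic pair has at least $\lceil y_0N\rceil$ samples in that slot.

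**Proposition 3.** *Assume the conditions of Theorem 1. Let $N\to\infty$, $t_0\ge(\log N)^2/4$ and $L:=\log(T/t_0)\to\infty$. Consider algorithms that may know $\zeta$, with $\eta_t$ formed with or without topping up. Suppose that, for $t_0\le t\le T$ and all $\omega$ in the support of the prior,*
$$\mathbb P_\omega\Big\{\min_{j\in\mathfrak B}n_j(t)<y_0Nt\Big\}\le(Nt)^{-10}, \tag{10}$$
*and that, for some constant $C$,*
$$\mathcal R(t_0,t)\le C\sqrt N\,(L+\sqrt t). \tag{11}$$
*Then, for $2t_0\le t_2\le3t_0$,*
$$\mathcal R(t_2,T)=\sum_{t=t_2}^{T-1}\mathbb E\,\Delta_{(\eta_t,\zeta)}(Y_t)+(\bar\kappa+o(1))\sqrt N\,L. \tag{12}$$

Proposition 3 is proved in Appendix D. The sum in (12) is the algorithm's regret against its own estimate. It is non-negative, and the algorithm can make it zero. To leading order, the remaining term is the same for all algorithms that satisfy (10) and (11).

## IV. Long-Run Optimization: Certainty-Equivalent Algorithms

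The *certainty-equivalent* (CE) algorithm has three steps.

i) In slot $0$, take any feasible action.

ii) In slot $1$, take a feasible action that maximizes $\min_{j\in\mathcal J}Y_j$.

iii) In each slot $t\ge2$, estimate the model, solve (2) for the estimate, and take a maximizing action.

The *informed* version knows $\zeta$ and $\Theta$ and uses the estimate $(\eta_t,\zeta)$. The *uninformed* version uses empirical frequencies and sample means for all SA pairs, and takes any feasible action if its estimate violates the Positivity Condition. Neither version uses auxiliary samples, $\varphi$, $t_1$ or $T$.

**Theorem 2.** *Assume the conditions of Theorem 1. Along (9),*
$$\mathcal R(t_1,T)=(\bar\kappa+o(1))\sqrt N\log(T/t_1)$$
*holds in each of the following cases:*

*(a) the informed CE algorithm, with no upper limit on $T$;*

*(b) the uninformed CE algorithm, with $T\le\sqrt N/\log N$.*

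**Corollary 1.** *Assume the conditions of Theorem 1. Over algorithms that know $\zeta$ and the prior,*
$$\inf\operatorname{Reg}(T)=(\bar\kappa+o(1))\sqrt N\log T+O(N)$$
*as $N\to\infty$, uniformly in $T\ge1$. The informed CE algorithm achieves this expression.*

Both results are proved in Appendix E. They concern statistical limits. The MDP solved in Step iii) has size polynomial in $N$, but the degree of the polynomial grows with the number of SA pairs.

## V. Conclusions

For the regular WCGs considered here, local stability decides whether learning has a cost of order $\sqrt N\log T$ against the exact offline optimum. Near an unstable model, no online algorithm avoids this cost, and certainty equivalence achieves the least possible constant in the two settings of Theorem 2.

We have not proved a matching upper bound for $T>\sqrt N/\log N$ when $\zeta$ is also unknown. Rarely used SA pairs may then require deliberate exploration. State-dependent constraints and irregular models are also outside our results.

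## Appendix A: Estimates for the Offline Problem

Let $\mathcal O$ be a small product of closed balls about $\theta^\circ$ and $\zeta^\circ$ on which regularity holds with the same $\mathfrak B$. We take $2\epsilon_*$ smaller than their radii. The letters $C$ and $\beta$ denote large and small positive constants, which may change from line to line. They are uniform over $\mathcal O$ and independent of $N$ and $t$. Throughout, $N$ is large.

Let $\bar X_\theta$ be a count vector within distance $C$ of $Nx^*$. For states and actions respectively, put
$$D(X)=1+|X-Nx^*|/\sqrt N,\qquad D(Y)=1+|Y-Ny^*|/\sqrt N .$$
Both $D(BY)$ and $(K_\omega D)(Y)$ are at most $CD(Y)$.

We use the proximity theorem [CGST86, Theorem 1] with zero objective. If a polyhedron with an integer constraint matrix contains an integer point, then each of its points lies within a constant distance of one of its integer points. The constant depends only on the matrix. Thus every real non-negative solution of (1) can be *rounded* to a feasible action with error at most $C$.

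**Lemma 1.**

*(i) The functions $b_\omega$ and $h_\omega$ are $C$-Lipschitz, and $0\le g_\omega\le C\sqrt N$.*

*(ii) For every fixed $f$ and $k=1,2,3$,*
$$|\partial_\theta^kK_\omega f(Y)|\le CN^{k/2}\operatorname{Var}_\omega\big(f(X_{t+1})\mid Y_t=Y\big)^{1/2}.$$
*If $f$ is $C$-Lipschitz, this is at most $CN^{(k+1)/2}$. For such $f$, replacing $\zeta$ by $\zeta'$ changes $K_\omega f(Y)$ by at most $C|\zeta-\zeta'||U|$.*

*Proof.* (i) Take two labelled configurations that differ in the state of one process. Use in the second the actions that an optimal discounted policy uses in the first. These are feasible by the Action Constraint Condition. Couple all other processes identically. By positivity, the two copies of the exceptional process can be made to meet with probability at least $\beta$ in each slot. The optimal discounted values therefore differ by at most $C$. Letting the discount factor tend to one proves the Lipschitz bounds.

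An optimal action at a minimizer of $h_\omega$ gives $g_\omega\ge0$ in (4). Rounding $\Gamma\bar X_\theta$ gives an action with $|Y-Ny^*|\le C$. For this action, (4) and $\Delta_\omega\ge0$ yield $g_\omega\le C\sqrt N$.

(ii) The likelihood of one slot is a product of $N$ factors, each affine in $\theta$. Its $k$th derivative, divided by the likelihood, is a sum over $k$-tuples of distinct processes of products of independent, centred, bounded scores. This sum has mean zero and $L^2$ norm at most $CN^{k/2}$. Cauchy–Schwarz gives the first bound, and a Lipschitz $f$ has variance at most $CN$. For the last assertion, couple the transitions of each non-basic process maximally. ∎

**Lemma 2.** *There is a function $\Lambda_\omega$ with $\beta D(X)\le\Lambda_\omega(X)\le CD(X)$ such that, for every feasible action,*
$$K_\omega\Lambda_\omega(Y)\le\Lambda_\omega(BY)-\beta D(Y)+\Delta_\omega(Y)/\sqrt N+C. \tag{13}$$
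*In particular, $K_\omega\Lambda_\omega\le(1-\beta)\Lambda_\omega+\Delta_\omega/\sqrt N+C$. Optimal actions satisfy $D(Y)\le CD(BY)$.*

*Proof.* At $\omega^\circ$, choose norms on $E_s$ and $E_u$ that $\Phi$ strictly contracts and strictly expands, respectively. Put $q(e)=\|e_s\|-\|e_u\|$. This function is Lipschitz and satisfies
$$q(\Phi e)\le q(e)-\beta|e|. \tag{14}$$
If $\mathcal O$ is small, (14) holds throughout $\mathcal O$ with the same $q$.

Write $e=X-Nx^*$ and define $\Lambda_\omega=(h_\omega+\epsilon q(e))/\sqrt N$, shifted to have minimum $1$. By (4), (5) and Lemma 1,
$$\sqrt N\,(K_\omega\Lambda_\omega-\Lambda_\omega)\le\Delta_\omega+C\sqrt N-c\cdot Y+\epsilon(C|U|-\beta|e|).$$
We have $c\cdot Y\ge\beta|U|$ and $|Y-Ny^*|\le C(|e|+|U|)$. A small fixed $\epsilon$ therefore gives (13).

Apply (13) to an optimal action and use $K_\omega\Lambda_\omega\ge1$. This gives $D(X)\le CD(Y)\le C\Lambda_\omega(X)$. In particular, a minimizer of $\Lambda_\omega$ lies within $C\sqrt N$ of $Nx^*$. Since $\Lambda_\omega$ is $C/\sqrt N$-Lipschitz, $\Lambda_\omega\le CD$. The remaining assertions follow. ∎

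**Lemma 3.** *Let $\omega,\omega'\in\mathcal O$ with $|\theta-\theta'|\le N^{-1/2}$, and let $\pi,\pi'$ be optimal decision rules for them. Let $a\in\{1/2,1\}$. Suppose that a function $d$ and constants $k,M$ satisfy, for all $X$,*
$$K_{\omega'}d(\pi'(X))-MD(X)^a\le d(X)+k\le K_\omega d(\pi(X))+MD(X)^a .$$
*Then $|d(X)-d(X')|\le CM(D(X)^a+D(X')^a)$ and $|k|\le CM$.*

*Proof.* Let $X_1$ follow $(\pi,\omega)$ from $X$, and let $X_1'$ follow $(\pi',\omega')$ from $X'$. Put $Q=\Lambda_\omega(X)^a+\Lambda_{\omega'}(X')^a$, and let $Q_1$ be its value at $(X_1,X_1')$. By Lemma 2 and Jensen's inequality, $\mathbb EQ_1\le(1-\beta)Q+C_0$ for some $C_0$.

Suppose $Q\le4C_0/\beta$. Both actions are then within $C\sqrt N$ of $Ny^*$. In each gang, set aside $\lfloor y_0N\rfloor$ processes of one basic pair. By Chebyshev's inequality, the destination counts of the other processes are within $C\sqrt N$ of their mean with probability at least $1/2$. By Stirling's formula, the multinomial counts of the processes set aside give mass at least $\beta N^{-\dim E/2}$ to each possible value within any fixed multiple of $\sqrt N$ of their mean.

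Thus $X_1$ and $X_1'$ both give mass at least $\beta N^{-\dim E/2}$ to every count vector within $\sqrt N$ of $Nx^*$. They can be coupled to agree with probability at least some constant $\epsilon_0>0$.

Take $\epsilon=\epsilon_0/(2C_0)$. Using this coupling when $Q\le4C_0/\beta$, and the drift otherwise, we obtain
$$\mathbb E\big[(1+\epsilon Q_1)\mathbf 1\{X_1\ne X_1'\}\big]\le(1-\beta)(1+\epsilon Q).$$
Let $M^*\ge0$ be the maximum of $(d(X)-d(X'))/(1+\epsilon Q)$ over all pairs. The hypotheses give $M^*\le CM+(1-\beta)M^*$, so $M^*\le CM$. Evaluating the hypotheses at $\bar X_\theta$ then bounds $k$. ∎

**Lemma 4.** *Let $\omega,\omega'\in\mathcal O$ and $\delta=|\omega-\omega'|$. Let $d=h_{\omega'}-h_\omega$, normalized to vanish at $\bar X_\theta$, and let $D$ refer to $\omega$.*

*(i) If $\zeta=\zeta'$, then $|g_\omega-g_{\omega'}|\le CN\delta$ and*
$$|d(X)|\le CN\delta\,(D(X)+\sqrt N\delta)^{1/2},$$
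$$|\Delta_\omega(Y)-\Delta_{\omega'}(Y)|\le CN\delta\,(D(Y)+\sqrt N\delta)^{1/2}.$$

*(ii) If $\theta=\theta'$, then $|\Delta_\omega(Y)-\Delta_{\omega'}(Y)|\le C\sqrt N\delta\,D(Y)$.*

*(iii) For every $\epsilon>0$, there is $\delta_0>0$ such that $|\Delta_\omega-\Delta_{\omega'}|\le\epsilon N$ whenever $\delta\le\delta_0$ and $N$ is large.*

*(iv) For fixed $\zeta$, the function $\theta\mapsto g_{(\theta,\zeta)}-CN^{3/2}|\theta|^2$ is concave.*

*Proof.* Use primes for objects of $\omega'$, and put
$$S_f(Y)=(c'-c)\cdot Y+(K'-K)f(Y).$$
Subtracting the two versions of (4) gives, with $X=BY$,
$$\begin{aligned}\Delta(Y)-\Delta'(Y)&=g'-g+d(X)-Kd(Y)-S_{h'}(Y)\\&=g'-g+d(X)-K'd(Y)-S_h(Y).\end{aligned} \tag{15}$$
Consequently,
$$(K'd+S_h)(\pi'(X))\le d(X)+g'-g\le(Kd+S_{h'})(\pi(X)). \tag{16}$$
By Lemma 1, $|S_h|$ and $|S_{h'}|$ are at most $CN\delta$. If $\theta=\theta'$, they are at most $C\delta|U|\le C\sqrt N\delta D(Y)$.

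For (i) with $\delta\le N^{-1/2}$, apply Lemma 3 to (16) with $a=1/2$. For larger $\delta$, cut the segment from $\theta$ to $\theta'$ into pieces of length at most $N^{-1/2}$ and add the bounds. The weights at the intermediate parameters are at most $C(D+\sqrt N\delta)$. Equation (15) then gives the bound on $\Delta-\Delta'$.

For (ii), apply Lemma 3 with $a=1$ and use (15).

For (iii), iterate each side of (16) $k$ times. Since $d$ is $C$-Lipschitz, the geometric drift in Lemma 2 gives
$$|d(X)|\le Ck(N\delta+\sqrt N)+CN(1-\beta)^k .$$
Choose $k$ large, then $\delta_0$ small, and use (15).

For (iv), let $\langle\cdot\rangle$ denote the stationary average under $(\pi,\omega)$. Then $\langle\Delta\rangle=0$ and $\langle d\rangle=\langle Kd\rangle$, and (13) gives $\langle D(Y)\rangle\le C$. Averaging the second line of (15) yields
$$g'-g\le\langle S_h\rangle+\langle(K'-K)d\rangle .$$
By Lemma 1, the first term is $\ell\cdot(\theta'-\theta)+O(N^{3/2}\delta^2)$, where $\ell$ does not depend on $\theta'$ and $|\ell|\le CN$. If $\delta\le N^{-1/2}$, Lemma 1(ii) and part (i) bound the second term by $C\sqrt N\delta\cdot N\delta$. Hence
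$$g'\le g+\ell\cdot(\theta'-\theta)+CN^{3/2}\delta^2 .$$
For $\delta>N^{-1/2}$, the same inequality follows from the Lipschitz bound in (i). It holds at every $\theta$, which proves (iv). ∎

## Appendix B: Proof of Proposition 1

Let $N\to\infty$ and $\omega_N\to\omega$ in the interior of $\mathcal O$. We say that a sequence of actions has *limit* $(\xi,u)$ if $(BY-Nx^*_{\omega_N})/\sqrt N\to\xi$ and $U/\sqrt N\to u$. Limits of states are defined in the same way.

*Step 1: existence.* Regard $(h_{\omega_N}(X)-h_{\omega_N}(\bar X_{\theta_N}))/\sqrt N$ as a function of the scaled state, and extend it to $E$ with Lipschitz constant $C$. Along a subsequence, it converges locally uniformly to some $V$, and $g_{\omega_N}/\sqrt N\to\gamma$.

For actions with limit $(\xi,u)$, equation (5) and the central limit theorem, together with bounded second moments, give
$$\Delta_{\omega_N}(Y)/\sqrt N\to c\cdot u+W(\Phi\xi+Gu)-V(\xi)-\gamma. \tag{17}$$
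By rounding, every $(\xi,u)$ with $u\ge0$ is such a limit, so the right side is non-negative. By Lemma 2, optimal actions at states with limit $\xi$ have a convergent subsequence. The minimum over $u$ is therefore zero, and (6) holds.

Lemma 2 also gives $V+\epsilon q\ge\beta|\cdot|-C$. For $z\in E_u$, (14) gives $q(z)\le q(\Phi^{-k}z)\to0$. Hence $V(z)\ge\beta|z|-C$ on $E_u$.

For any Lipschitz solution of (6), the function $\sigma(e)=\sup_\xi|V(\xi+e)-V(\xi)|$ satisfies $\sigma(e)\le\sigma(\Phi e)$. Iteration shows that it vanishes on $E_s$. We can thus treat (6) as an equation on $E_u$. If $E_u=\{0\}$, then $V$ is constant, $\gamma=\kappa=0$, and we are done. Assume from now on that $E_u\ne\{0\}$.

*Step 2: uniqueness and convexity.* Write $\mathcal TV$ for the minimum in (6). Let $V_1,V_2$ be Lipschitz on $E_u$, with $V_2$ growing at least linearly, and suppose that
$$\mathcal TV_1\ge V_1+\gamma_1,\qquad \mathcal TV_2\le V_2+\gamma_2 .$$
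We claim that $\gamma_1\le\gamma_2$, and that $V_1-V_2$ is constant if $\gamma_1=\gamma_2$.

Run the chain $z_t$ defined by a measurable minimizer for $\mathcal TV_2$. Its controls are locally bounded, because $V_2$ is bounded below. Its transition densities are Gaussian, so it is irreducible and aperiodic, and bounded sets are small.

Choose a norm that $\Phi$ strictly expands. For small $\epsilon$, the function $V_2-\epsilon\|\cdot\|$ is bounded below and has drift at most $C-\beta|z|$. For an irreducible aperiodic chain, a drift bound of this form with small bounded sets yields an invariant law with finite first moment [MT09, Theorem 14.0.1]. Positivity of the densities makes this law unique.

The function $f=V_1-V_2$ satisfies
$$f(z_t)+\gamma_1-\gamma_2\le\mathbb E[f(z_{t+1})\mid z_t].$$
Taking stationary expectations gives $\gamma_1\le\gamma_2$. If equality holds, $f(z_t)$ is a stationary integrable martingale. It converges almost surely, so by stationarity its increments vanish. Since the transition densities are positive, $f$ is constant. This proves the claim.

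The claim gives uniqueness, and hence convergence of the whole sequence in Step 1.

Let $V_2$ be the convex envelope of $V$. It is Lipschitz and grows at least linearly. The function $\mathcal TV_2$ is convex and at most $V+\gamma$, so it is at most $V_2+\gamma$. By the claim, $V$ is convex.

*Step 3: the optimal chain.* If $W$ were affine on a segment in $E_u$, then $V$ would be affine on every translate of that segment. It would then be affine on a line, which contradicts its growth. Thus $W$ is strictly convex on $E_u$, and $m(z)$ is unique. Step 2 supplies $\mu$.

Fix a minimizer $u$ at $\xi$. The smooth function $c\cdot u+W(\Phi\,\cdot+Gu)-\gamma$ has uniformly bounded Hessian and touches the convex function $V$ from above at $\xi$. It follows that $V$ has a Lipschitz gradient, and that
$$\nabla V(\xi)=\Phi^{\top}\nabla W(m(z)),\qquad \nabla^2V(\xi)\preceq\Phi^{\top}\nabla^2W(m(z))\Phi\quad\text{a.e.} \tag{18}$$
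This completes (i) and (ii).

*Step 4: the constant.* By stationarity, $\int\nabla^2V\,d\mu=H$. Since $\mu$ has a positive density and $V$ is convex but not affine, $H\ne0$. By (18),
$$\Psi:=\Phi^{\top}H\Phi-H\succeq0 .$$
If $\Psi=0$, the form $H$ would be invariant under $\Phi^{-1}$ on $E_u$, and so would vanish. Hence $\Psi\ne0$.

With $R=(\Phi-\mathrm{Id})^{-1}$, we have $R^{\top}\Psi R=H+HR+R^{\top}H$. Therefore
$$\kappa=\tfrac12\operatorname{tr}(H\Sigma)+\operatorname{tr}(HR\Sigma)=\tfrac12\operatorname{tr}(\Psi R\Sigma R^{\top})>0. \tag{19}$$

Optimality of $u$ along its ray gives
$$c\cdot u=-\nabla W(m)\cdot Gu=\nabla V(z)\cdot z-\nabla W(m)\cdot m,\qquad m=m(z).$$
By (6), the stationary mean of $c\cdot u$ is $\gamma$. Stationarity and Gaussian integration by parts then give
$$\gamma=\mathbb E[\nabla V(m+w)\cdot w]=\operatorname{tr}(H\Sigma).$$
If $\dim E_u=1$, then $HR=H/(\lambda-1)$, and (8) follows from (19). ∎

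We record two consequences for Appendix D. For a perturbation $\delta=(\delta_j)_{j\in\mathfrak B}$ of $\theta$, write $\delta y^*=\sum_jy_j^*\delta_j\in E$.

**Lemma 5.** *Let $\omega_N\to\omega$ as above.*

*(i) For actions with limit $(\xi,u)$, put $m=\Phi\xi+Gu$. Differentiate $K$ at $\omega_N$ in a direction $\delta$, holding $h_{\omega_N}$ fixed. Then*
$$N^{-1}\partial_\delta Kh_{\omega_N}(Y)\to\nabla W(m)\cdot\delta y^*,$$
$$N^{-3/2}\partial_\delta^2Kh_{\omega_N}(Y)\to(\delta y^*)^{\top}\nabla^2W(m)\,\delta y^*.$$

*(ii) Let $\omega_N'=(\theta_N+\delta_N,\zeta_N)$ with $\sqrt N|\delta_N|\to0$, and let $d=h_{\omega_N'}-h_{\omega_N}$. For states $X,\tilde X$ with limits $\xi,\tilde\xi$,*
$$d(X)-d(\tilde X)=N\big(\nabla V(\xi)-\nabla V(\tilde\xi)\big)\cdot R\,\delta_Ny^*+o(N|\delta_N|).$$

*Proof.* (i) By the central limit theorem, the functions
$$\delta\mapsto N^{-1/2}\big[K_{(\theta_N+\delta/\sqrt N,\zeta_N)}h_{\omega_N}(Y)-h_{\omega_N}(\bar X_{\theta_N})\big]$$
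converge pointwise to $W(m+\delta y^*)$. Their derivatives of orders one to three are uniformly bounded by Lemma 1. Their first two derivatives therefore converge as well.

(ii) We may assume that $\delta_N\ne0$ and pass to a subsequence with $\delta_Ny^*/|\delta_N|\to e$. As a function of the scaled state, put $f(\xi)=\nabla V(\xi)\cdot Re$. This function is bounded and continuous.

Consider optimal actions of either model that have limit $(\xi,u)$. By (17), $u$ is a minimizer in (6). By part (i) and Lemma 1, each term $S$ in (16), divided by $N|\delta_N|$, tends to $\nabla W(m)\cdot e$. By (18), for either kernel,
$$Kf-f\to(\nabla W(m)-\Phi^{\top}\nabla W(m))\cdot Re=-\nabla W(m)\cdot e .$$

Hence $\tilde d=d/(N|\delta_N|)-f$ satisfies the inequalities of Lemma 3 with error terms $S/(N|\delta_N|)+Kf-f$. These terms are bounded, and they tend to zero uniformly on sets where $D(X)$ is bounded. They are therefore $o(1)D(X)^{1/2}$, uniformly in $X$. Lemma 3 with $a=1/2$ gives $\tilde d(X)-\tilde d(\tilde X)\to0$. ∎

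## Appendix C: Proof of Proposition 2

Consider the finitely many sets $\mathfrak B$ that contain both actions at one state and one action at every other state. Each satisfies (R1).

When all columns of $P$ equal a positive probability vector $x$, we have $\Phi=0$ and $x^*=x$. The polynomial $\det(\mathrm{Id}-\Phi\otimes\Phi)$ is therefore not identically zero. It vanishes whenever $\Phi$ has an eigenvalue of modulus one, so (R2) holds almost everywhere.

No basic coordinate of $\Gamma x$ vanishes on the whole simplex, because $0<\alpha<1$. The basic coordinates of $\Gamma x^*$ are thus nonzero rational functions of $P$. Each non-basic reduced cost $c_j$ is affine in $r_j$ with slope $-1$. All these quantities are nonzero almost everywhere.

Outside these null sets, the LP has rank $|\mathcal S|+1$. It is feasible and bounded, so it has an optimal basis. Positivity gives every state positive mass, so this basis has the form above. Its non-negative basic variables and reduced costs are nonzero, which proves (R3).

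For the example, take $\mathcal S=\{1,2,3\}$, $\alpha=1/2$ and
$$\mathfrak B=\{(1,1),(2,1),(2,0),(3,0)\}.$$
With probability $3/4$, the pairs $(1,1)$ and $(2,0)$ lead to state $3$, and the pairs $(2,1)$ and $(3,0)$ lead to state $1$. Otherwise the next state is uniform. Non-basic pairs always lead to a uniform state. Basic pairs have reward $1$, and the others have reward $0$.

On $\mathfrak B$, we have $\Gamma x=(x_1,\frac12-x_1,\frac12-x_3,x_3)$. The fluid dynamics are
$$x_1'+x_3'=\tfrac{11}{12},\qquad x_1'-x_3'=-\tfrac32(x_1-x_3).$$
The eigenvalues of $\Phi$ are $0$ and $-3/2$. Moreover, $y^*=(11,1,1,11)/24$ on $\mathfrak B$, and $c=1-r$ with $v=0$. The model is regular and locally unstable, and both properties are open. ∎

## Appendix D: Proof of Proposition 3

We suppress $\zeta$ in subscripts, and $D$ refers to the true model. Let $\mathcal F_t$ be generated by $\zeta$, by all observations and auxiliary draws from slots before $t$, and by $Y_t$.

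Let $\tilde Y_{t,j}$ be the number of samples of $p_j$ in slot $t$. With or without topping up, $|\tilde Y_{t,j}-Ny_j^*|\le|Y_{t,j}-Ny_j^*|$. Let $M_{t,j}$ be the vector of destination counts of these samples minus $\tilde Y_{t,j}p_j$.

### Step 1: A priori bounds

The empirical frequency of pair $j$ has error $\sum_{k<t}M_{k,j}/n_j(t)$. By the Azuma–Hoeffding inequality, the numerator has sub-Gaussian tails on the scale $\sqrt{Nt}$.

Let $\mathcal G_t\in\mathcal F_t$ be the event that $n_j(t)\ge y_0Nt$ for all basic $j$ and the projection onto $\Theta$ is inactive. Put $Z_t=\sqrt{Nt}\,(\eta_t-\theta)$. By (10), uniformly over the support of the prior,
$$\mathbb P_\omega(\mathcal G_t^c)\le2(Nt)^{-10},\qquad \mathbb E_\omega|Z_t|^6\le C. \tag{20}$$
The events $\mathcal G_t^c$ contribute $o(1)$ to each regret sum below, and we omit them from the notation. On $\mathcal G_t\cap\mathcal G_{t+1}$,
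$$\eta_{t+1,j}-\eta_{t,j}=\frac{M_{t,j}+\tilde Y_{t,j}(p_j-\eta_{t,j})}{n_j(t+1)}. \tag{21}$$
Hence $t\sqrt N(\eta_{t+1}-\eta_t)$ is bounded in $L^4$.

We always have $\Lambda_\omega\le C\sqrt N$. Summing (13) from $t_0$ gives
$$\mathbb E_\omega\Big|\frac{n_j(t)}{Nt}-y_j^*\Big|\le C\Big(\frac{t_0}t+\frac1{\sqrt N}+\frac{\mathcal R_\omega(t_0,t)}{Nt}\Big). \tag{22}$$
The geometric form of (13), together with (11) and $t_0\ge(\log N)^2/4$, gives
$$\mathbb ED(X_t)\le C(L+\sqrt t),\qquad 2t_0\le t\le T. \tag{23}$$

Let $\tau$ be an independent random slot in $\{t_2,\dots,T-1\}$, with $\mathbb P(\tau=t)$ proportional to $1/t$. The normalizing sum is $L+O(1)$. Summation by parts in (11) gives
$$\sum_{t=t_2}^{T-1}\frac{\mathbb E\Delta_\theta(Y_t)}t\le C\sqrt N\Big(\frac L{t_0}+\frac1{\sqrt{t_0}}\Big).$$
Now sum (13) with the decreasing weights $1/t$ and use (23). We obtain
$$\mathbb E\Delta_\theta(Y_\tau)=o(\sqrt N),\qquad \mathbb ED(Y_\tau)\le C. \tag{24}$$

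### Step 2: Posterior moments

Given $\mathcal F_t$, the density of $\theta$ is proportional to $\varphi$ times a product of multinomial likelihoods. The algorithm's decisions contribute factors that do not depend on $\theta$.

For a vector $a$, the field $p_j\mapsto\Sigma_ja$ is tangent to the simplex. On $\mathcal G_t$, the derivative of the log-likelihood along this field is $n_j(t)(\eta_{t,j}-p_j)\cdot a$. Integration by parts gives, for smooth $\psi$,
$$n_j(t)\,\mathbb E[\psi\,(p_j-\eta_{t,j})\cdot a\mid\mathcal F_t]=\mathbb E\Big[\nabla_j\psi\cdot\Sigma_ja+\psi\,\frac{\operatorname{div}_j(\varphi\Sigma_ja)}{\varphi}\,\Big|\,\mathcal F_t\Big].$$
There is no boundary term, because $\varphi$ has compact support.

Take $\psi=1$, and then take $\psi$ to be a coordinate of $\theta-\eta_t$. By (20) and $\int|\nabla\varphi|<\infty$, every bounded $\mathcal F_t$-measurable vector $\ell$ and matrix $Q$ satisfy
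$$|\mathbb E\,\ell\cdot(\theta-\eta_t)|\le C\|\ell\|_\infty/(Nt), \tag{25}$$
$$\mathbb E(\theta-\eta_t)^{\top}Q(\theta-\eta_t)=\mathbb E\sum_{j\in\mathfrak B}\frac{\operatorname{tr}(Q_{jj}\Sigma_j)}{n_j(t)}+O\big(\|Q\|_\infty(Nt)^{-3/2}\big). \tag{26}$$

### Step 3: An exact decomposition

Normalize every $h_\eta$ to vanish at $\bar X_\theta$, where $\theta$ is the true parameter. Define
$$S_t(\theta')=(c_{\theta'}-c_{\eta_t})\cdot Y_t+(K_{\theta'}-K_{\eta_t})h_{\eta_t}(Y_t),$$
$$J_t=(h_{\eta_{t+1}}-h_{\eta_t})(X_{t+1}),\qquad d_t=(h_\theta-h_{\eta_t})(X_t).$$
The function $S_t(\cdot)$ does not depend on the normalization, and it is $\mathcal F_t$-measurable. Subtracting (4) at $\eta_t$ from (4) at $\theta$ gives
$$\mathbb E\Delta_\theta(Y_t)=\mathbb E\Delta_{\eta_t}(Y_t)+\mathbb E(g_{\eta_t}-g_\theta)+\mathbb ES_t(\theta)+\mathbb EJ_t+\mathbb E(d_{t+1}-d_t). \tag{27}$$

The last term telescopes. By Lemma 4(i), (20) and (23),
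$$\mathbb E|d_t|\le C\sqrt{N/t}\,(L+\sqrt t)^{1/2}=o(\sqrt NL)$$
at $t=t_2$ and $t=T$. It remains to sum the three middle terms of (27).

### Step 4: Averaging the optimal gain

We prove that
$$\sum_{t=t_2}^{T-1}\mathbb E(g_{\eta_t}-g_\theta)=o(\sqrt NL). \tag{28}$$

Fix $\zeta$ and put $n=Nt$. Multiply $\theta\mapsto g_\theta$ by a fixed non-negative smooth cutoff that equals one on $\Theta$ and is supported in the ball of twice the radius. Call the product $g$. By Lemmas 1 and 4, it is $CN$-Lipschitz on the whole affine space, and $f=CN^{3/2}|\cdot|^2-g$ is convex.

*Oscillation of the gradient.* Let $\operatorname{osc}(\theta,\sigma)$ be the essential oscillation of $\nabla g$ on the ball of radius $\sigma$ about $\theta$. We claim that
$$\int\operatorname{osc}(\theta,\sigma)\,\varphi(\theta)\,d\theta\le CN^{3/2}\sigma. \tag{29}$$

Let $e_\sigma(\theta)$ be the mean of $f$ over the ball of radius $4\sigma$ about $\theta$, minus $f(\theta)$. Subtract from $f$ an affine function that supports it at $\theta$. The result is convex and non-negative, with mean $e_\sigma(\theta)$ over that ball. By Jensen's inequality, it is at most $Ce_\sigma(\theta)$ on the ball of radius $2\sigma$. Its gradient is therefore at most $Ce_\sigma(\theta)/\sigma$ on the ball of radius $\sigma$. Thus
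$$\operatorname{osc}(\theta,\sigma)\le Ce_\sigma(\theta)/\sigma+CN^{3/2}\sigma .$$
For every $x$,
$$\int\varphi(\theta)[g(\theta+x)+g(\theta-x)-2g(\theta)]\,d\theta=-\int[\varphi(\theta+x)-\varphi(\theta)][g(\theta+x)-g(\theta)]\,d\theta,$$
and the right side is $O(N|x|^2)$. Hence $\int e_\sigma\varphi\le CN^{3/2}\sigma^2$, which proves (29).

Define $\Omega(\theta)=\sum_{k\ge0}4^{-k}\operatorname{osc}(\theta,2^k/\sqrt n)$. Then, for $a\ge1$,
$$\Omega\le CN,\qquad \int\Omega\varphi\le CN^{3/2}/\sqrt n,\qquad \operatorname{osc}(\theta,a/\sqrt n)\le4a^2\Omega(\theta). \tag{30}$$

*Removing the linear part.* Let $\bar g$ be the convolution of $g$ with a standard mollifier of radius $n^{-1/2}$. Define
$$\chi(\theta,x)=g(\theta+x/\sqrt n)-g(\theta)-\nabla\bar g(\theta+x/\sqrt n)\cdot x/\sqrt n .$$
By (25) with $\ell=\nabla\bar g(\eta_t)$,
$$\mathbb E(g_{\eta_t}-g_\theta)=\mathbb E\chi(\theta,Z_t)+O(1/t). \tag{31}$$
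At almost every point, $|\nabla g-\nabla\bar g|$ and $|\nabla^2\bar g|/\sqrt n$ are bounded by $C$ times the oscillation of $\nabla g$ within distance $n^{-1/2}$. Differentiating $\chi$ and using (30), we obtain
$$|\chi(\theta,x)-\chi(\theta,x')|\le C|x-x'|\,(1+|x|+|x'|)^3\,\Omega(\theta)/\sqrt n. \tag{32}$$

*The Gaussian case.* Given $\theta$, let $Z'$ be centred Gaussian with block-diagonal covariance $(\Sigma_j/y_j^*)_{j\in\mathfrak B}$. Let $\varrho(\theta,x)$ be the joint density of $(\theta,Z')$. For a bounded vector field $\ell$ and $s\in[0,1]$, a change of variables and $\int x\varrho(\theta,x)\,dx=0$ give
$$\mathbb E\,\ell(\theta+sZ'/\sqrt n)\cdot Z'=\iint[\varrho(\theta-sx/\sqrt n,x)-\varrho(\theta,x)]\,\ell(\theta)\cdot x\,d\theta\,dx .$$
This is $O(\|\ell\|_\infty/\sqrt n)$, because $\iint|\nabla_\theta\varrho|\,|x|^2\,d\theta\,dx<\infty$. Apply it to $\nabla g$, integrating over $s$, and to $\nabla\bar g$ with $s=1$. The result is
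$$\mathbb E\chi(\theta,Z')=O(N/n)=O(1/t). \tag{33}$$

*Comparison with the Gaussian case.* Let $\varepsilon_t(\omega)\le C$ be the 2-Wasserstein distance between the laws of $Z_t$ and $Z'$ given $\omega$. By (20) and (31)–(33),
$$|\mathbb E(g_{\eta_t}-g_\theta)|\le C/t+C\,\mathbb E[\varepsilon_t\Omega]/\sqrt n. \tag{34}$$
By (30), this is always $O(\sqrt N/t)$. The slots $t<t_0e^{\sqrt L}$ therefore contribute $O(\sqrt{NL})$.

For later slots, call $\omega$ *good* at $t$ if $\mathcal R_\omega(t_0,t)\le N^{3/4}t$. Along any sequence of good pairs $(\omega,t)$, (22) gives $n_j(t)/(Nt)-y_j^*\to0$ in probability.

The martingale $(Nt)^{-1/2}\sum_{k<t}(M_{k,j})_j$ has predictable covariance with diagonal blocks $n_j(t)\Sigma_j/(Nt)$. The fourth moments of its increments sum to $O(1/t)$. Along subsequences where $\omega$ converges, the predictable covariance thus converges to a constant and Lyapunov's condition holds. These are the hypotheses of the martingale central limit theorem [HH80, Corollary 3.1]. Together with (20), it gives $\varepsilon_t(\omega)=o(1)$ uniformly over good pairs.

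By (11) and Markov's inequality, the models that are not good at $t$ have prior probability at most $CN^{-1/4}(L+\sqrt t)/t$. For these models, use $\Omega\le CN$. Then (34) is at most
$$o(1)\frac{\sqrt N}t+CN^{1/4}\Big(\frac L{t^{3/2}}+\frac1t\Big).$$
Summing over $t$ proves (28).

### Step 5: The two local terms

By Lemma 1, the derivatives of $S_t$ of orders one, two and three are $O(N)$, $O(N^{3/2})$ and $O(N^2)$. Expand $S_t$ at $\eta_t$, where it vanishes. By (20), (25) and (26),
$$\mathbb ES_t(\theta)=\frac{\sqrt N}t\big(\mathbb EA_t+O(N^{-1/2}+t^{-1/2})\big),$$
where
$$A_t=\mathbf 1_{\mathcal G_t}\sum_{j\in\mathfrak B}\frac{Nt}{2n_j(t)}\operatorname{tr}\big(N^{-3/2}\nabla_j^2S_t(\eta_t)\,\Sigma_j\big)$$
is bounded. Put $A_t'=tJ_t/\sqrt N$. Then
$$\sum_{t=t_2}^{T-1}\mathbb E(S_t(\theta)+J_t)=\sqrt N\,(L+O(1))\big(\mathbb E(A_\tau+A_\tau')+o(1)\big). \tag{35}$$

By Lemma 4(i),
$$|A_t'|\le Ct\sqrt N|\eta_{t+1}-\eta_t|\,\big(D(X_{t+1})+|Z_t|+|Z_{t+1}|\big)^{1/2}.$$
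Equations (20), (21) and (24), with Hölder's inequality, bound $A_\tau'$ in $L^{4/3}$. Both $A_\tau$ and $A_\tau'$ are therefore uniformly integrable.

By (24), the random vectors
$$\Big(\omega,\ \frac{X_\tau-Nx^*}{\sqrt N},\ \frac{U_\tau}{\sqrt N},\ \frac{X_{\tau+1}-PY_\tau}{\sqrt N}\Big)$$
are tight. Take a subsequence along which they converge in law to $(\omega,\xi,u,w)$, and put $m=\Phi\xi+Gu$. The limit has three properties.

1. Given $(\omega,\xi,u)$, the vector $w$ is $\mathcal N(0,\Sigma)$, by the central limit theorem.
2. The control $u$ is almost surely a minimizer in (6), by (17) and (24).
3. The pairs $(\omega,\xi)$ and $(\omega,m+w)$ have the same law, since the total variation distance between the laws of $\tau$ and $\tau+1$ tends to zero.

By Proposition 1(ii), the $E_u$-component of $\xi$ has conditional law $\mu$ given $\omega$.

We have $\tau/t_0\to\infty$ in probability. Equations (11), (20) and (22) then give
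$$\sqrt N(\eta_\tau-\theta)\to0,\qquad n_j(\tau)/(N\tau)-y_j^*\to0$$
in probability. With probability tending to one, there is no topping up in slot $\tau$. The non-basic processes contribute $o(\sqrt N)$ to that slot's noise, in probability. Hence (21) gives, jointly with the limits above,
$$\tau\sqrt N\,(\eta_{\tau+1}-\eta_\tau)y^*\Rightarrow w .$$

By the Skorokhod representation theorem, we may apply Lemma 5 along almost surely convergent versions of these variables. This yields
$$A_\tau\Rightarrow\sum_j\frac{(y_j^*)^2}{2y_j^*}\operatorname{tr}(\nabla^2W(m)\Sigma_j)=\tfrac12\operatorname{tr}(\nabla^2W(m)\Sigma),$$
$$A_\tau'\Rightarrow\big(\nabla V(m+w)-\nabla V(0)\big)\cdot Rw .$$
Given $\omega$, the first limit has mean $\frac12\operatorname{tr}(H\Sigma)$. By Gaussian integration by parts, the second has mean $\operatorname{tr}(HR\Sigma)$. Their sum is $\kappa(\omega)$.

Every subsequence has a further subsequence with this limit, so $\mathbb E(A_\tau+A_\tau')\to\bar\kappa$. Combining (27), (28) and (35) proves (12). ∎

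## Appendix E: Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Suppose that $\mathcal R(t_1,T)\le(\bar\kappa-\epsilon)\sqrt N\log(T/t_1)$ along a subsequence, for some $\epsilon>0$. Take $t_0=t_1$ and $t_2=2t_1$, and top up the samples. Then (10) and (11) hold. Since losses are non-negative, Proposition 3 gives
$$\mathcal R(t_1,T)\ge\mathcal R(2t_1,T)\ge(\bar\kappa-o(1))\sqrt N\log(T/t_1),$$
a contradiction. ∎

*Proof of Theorem 2.* In slot $1$, every state holds at least $\beta N$ processes, except with probability $Ce^{-\beta N}$. Split each state in the action proportions of the positive vector from the Action Constraint Condition, and round. This shows that Step ii) collects at least $\beta N$ samples of every pair.

Apply Hoeffding's inequality, with a union bound over all sample sizes between $\beta N$ and $N^2$. For a large constant $C_1$, it gives
$$\mathbb P_\omega\Big\{\text{the empirical model is within }C_1\sqrt{\tfrac{\log N}N}\text{ of }\omega\text{ for }2\le t\le N\Big\}\ge1-N^{-5}. \tag{36}$$

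We analyse an algorithm that, from slot $2$ on, takes an optimal action for $(\eta_t,\zeta_t)$, where $|\zeta_t-\zeta|\le\delta$.

- In case (a), $\zeta_t=\zeta$ and $\delta=0$.
- In case (b), $\delta=C_1\sqrt{(\log N)/N}$. We let $\zeta_t$ be the empirical estimate when it is within $\delta$ of $\zeta$, and $\zeta_t=\zeta$ otherwise.

In case (b), this algorithm agrees with the uninformed one on the event in (36). Since $\Delta_\omega\le CN$, their regrets differ by $o(1)$. Take $t_0=\lfloor t_1/2\rfloor$ and $t_2=t_1$, and do not top up.

*Verification of (10).* Fix a small $\epsilon>0$. By Lemma 4(iii), a sufficiently small $\epsilon_*$ ensures that $\Delta_\omega(Y_t)\le\epsilon N$ for all $t\ge2$. Sum (13) along the trajectory. The martingale differences $\Lambda_\omega(X_{k+1})-K_\omega\Lambda_\omega(Y_k)$ are bounded by $C\sqrt N$. By the Azuma–Hoeffding inequality,
$$\sum_{k<t}|Y_k-Ny^*|\le C(\epsilon Nt+N+\sqrt N\,t)$$
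with probability at least $1-e^{-\epsilon^2t/C}$.

Choose $\epsilon$ so that $C\epsilon<y_0/2$. For $t\ge t_0/2$ and large $N$, the right side is at most $y_0Nt$, and the failure probability is at most $(Nt)^{-10}$. Thus (10), and hence (20), hold for $t\ge t_0/2$.

*Verification of (11).* By Lemma 4(ii),
$$\Delta_{(\eta_t,\zeta)}(Y_t)\le C\sqrt N\delta\,(D(Y_t)+|Z_t|). \tag{37}$$
Lemma 4(i), (20) and Cauchy–Schwarz then give
$$\mathbb E_\omega\Delta_\omega(Y_t)\le C\sqrt N\,(t^{-1/2}+\delta)\,\mathbb E_\omega D(Y_t). \tag{38}$$
For $t\ge t_0/2$ and large $N$, half of the negative term in (13) absorbs this quantity. The remaining drift is geometric, so $\mathbb E_\omega\Lambda_\omega(X_t)\le C$ for $t\ge t_0$. Applying (13) once more gives $\mathbb E_\omega D(Y_t)\le C$. In both cases $\delta\le T^{-1/2}$, so summing (38) proves (11).

*Conclusion.* By (37), the sum in (12) is at most $C\sqrt N\delta T$. This is zero in case (a) and $o(\sqrt N)$ in case (b). Proposition 3 completes the proof. ∎

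*Proof of Corollary 1.* Take $t_1=\lceil(\log N)^2\rceil$. For the informed algorithm, slots $0$ and $1$ cost $O(N)$. By (36) and Lemma 4(i), each of the slots $2,\dots,t_1-1$ costs $O(N^{3/4}\sqrt{\log N})$. Hence $\mathcal R(0,t_1)=O(N)$.

For $T\ge N$, the claim follows from (3), Theorems 1 and 2, and $\sqrt N\log t_1=O(N)$. It is uniform in $T$ because the theorems hold along arbitrary sequences.

For $T<N$, the leading term is itself $O(N)$. By (3), every algorithm has regret at least $-O(N)$. The informed algorithm has regret at most $\mathcal R(0,N)+O(N)=O(N)$. ∎
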